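# REJECTING WHITE NOISE OF UNKNOWN COVARIANCE IN MULTICHANNEL SYSTEMS: A THRESHOLD AT ONE HALF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary inputs and outputs of an unknown linear system are measured in white noise of unknown covariance. We study the recovery of this covariance from the measured spectrum, with no model order and no input model. The problem is governed by a number β, the largest fraction of a fixed subspace of the channels that the system can fill.

- If β < 1/2, a simple iteration converges geometrically to the true covariance, from every admissible starting point and for every bounded input spectrum. It is stable under errors in the spectrum.
- For invertible square systems with no proper square subsystem, and with input noise uncorrelated with output noise, β = 1/2. Given the exact spectrum, the iteration still converges for every regular input outside an explicit finite-dimensional family.
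- At β ≤ 1/2 + ε, and also for FIR filters with many inputs and one output, no polynomial-time algorithm succeeds on all instances unless NP = RP, even when the answer is unique.

## 1. INTRODUCTION

White measurement noise alters the correlation function of a signal at lag zero and nowhere else. This is enough to bias the Wiener solution. The error whitening criterion [Principe, Rao, & Erdogmus, 2003] avoids the bias by writing the normal equations at a nonzero lag. It needs a bound on the filter length and an input whose correlation matrix at that lag is invertible. Its stationary point may also be a saddle. Its authors list ARMA systems among the problems left open. The underlying question is for which systems unknown white noise can be removed at a reasonable computational cost.

Several partial answers exist [Söderström, 2018]. Instrumental-variable methods need rank conditions on the input, and direct bias compensation needs information about the noise [Chou & Verhaegen, 1997; Zhang et al., 2025]. The dynamic Frisch scheme and iterative principal component methods estimate the noise by nonconvex searches [Beghelli, Guidorzi, & Soverini, 1990; Das & Narasimhan, 2026]. Identifiability is well understood for one input and one output [Stoica & Nehorai, 1987; Agüero & Goodwin, 2008]. Higher-order statistics give it for dependent signals with tails lighter than Gaussian [Gassiat, Le Corff, & Lehéricy, 2022].

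For static data with diagonal noise, there is a classical sufficient condition for uniqueness [Anderson & Rubin, 1956]. Trace minimization succeeds when the coherence is below 1/2 in the given units [Saunderson et al., 2012]. Minimizing the rank is NP-hard in general [Tunçel, Vavasis, & Zhou, 2022].

In this paper, we reconstruct the missing zero-lag matrix itself. The tool is a minimum-entropy criterion in which the trial noise covariance is complex. It leads to one algorithm for FIR, ARMA and non-rational systems, with noise that may be correlated across channels. We prove global convergence when the fill ratio β is below one half, and also at one half under the conditions stated in the abstract. We then prove that the worst-case problem is intractable immediately above one half.

Some ingredients are borrowed. With one channel, the criterion is the Cauchy likelihood [Copas, 1975], and the algorithm is a damped form of an iteration in [Okamura & Otobe, 2022]. The change of coordinates in Lemma 2 is of a kind familiar from scatter estimation and Brascamp–Lieb theory [Tyler, 1987; Bennett et al., 2008]. A related threshold occurs in robust subspace recovery [Hardt & Moitra, 2013; Zhang, 2016].

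Section 2 introduces the model, the fill ratio and the algorithm. Section 3 establishes two properties of the fill ratio. Section 4 proves convergence, and Section 5 proves hardness.

## 2. MOTIVATION FOR ZERO-LAG RECOVERY

### 2.1 The Measured Spectrum

Collect all measured signals in a real stationary process with $q$ channels. Its spectral density is

$$\Phi(\omega)=L(\omega)+V. \tag{1}$$

The clean spectrum $L\succeq0$ is bounded and satisfies $L(-\omega)=\overline{L(\omega)}$. The constant matrix $V$ is the noise covariance.

The channels are divided into known *groups*, and noises in different groups are uncorrelated. Thus $V$ is block diagonal. A single group means that nothing is known about $V$. Two groups, inputs and outputs, give the noise model of error whitening.

We write $\mathcal D$ for the block-diagonal part of a matrix and $\langle\cdot\rangle$ for the average over frequency. In Sections 2–4, any probability measure invariant under $\omega\mapsto-\omega$ may be used, such as an FFT grid. Statements about frequencies hold almost everywhere.

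The system confines the range of $L(\omega)$ to a measurable family of subspaces $\mathcal B(\omega)\subset\mathbb C^q$, with $\mathcal B(-\omega)=\overline{\mathcal B(\omega)}$. For a transfer function $W$ with $m$ inputs and $p$ outputs, and clean input spectrum $\Sigma$,

$$\mathcal B=\{(x,Wx)\},\qquad L=\begin{bmatrix}I\\W\end{bmatrix}\Sigma\begin{bmatrix}I&W^*\end{bmatrix}. \tag{2}$$

Once $V$ is known, so is $L$. This gives $W$ wherever $\Sigma$ is invertible, and it gives the noise-free Wiener filter of any length.

### 2.2 The Fill Ratio

Call a subspace $F$ *graded* if it is spanned by real vectors, each supported in one group. The *fill ratio* of the system is

$$\beta=\max_{F\ne0\text{ graded}}\frac{\langle\dim(F\cap\mathcal B)\rangle}{\dim F}. \tag{3}$$

The maximum exists by upper semicontinuity. We call the system *critical* if $\beta=1/2$ and only the whole space attains the maximum.

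For the system (2), a *square subsystem* is a pair of nonzero real subspaces $F_1,F_2$ of equal dimension with $W(\omega)F_1\subset F_2$ at almost every frequency.

**Lemma 1.** Let the groups be the inputs and the outputs, and let $W$ have rank $m$. If there is no square subsystem, then $\beta<1/2$. If $p=m$ and the only square subsystem is the whole system, then the system is critical.

*Proof.* For $F=F_1\oplus F_2$, injectivity of $W$ gives $\dim(F\cap\mathcal B)\le\min(\dim F_1,\dim F_2)$. The average equals $\frac12\dim F$ exactly when $(F_1,F_2)$ is a square subsystem. ∎

In particular, every nonzero FIR or ARMA filter with one input and one output is critical. A second output that is not a real multiple of the first makes $\beta<1/2$. More inputs than outputs force $\beta>1/2$.

### 2.3 The Criterion and the Algorithm

At the true covariance, the entropy rate of the cleaned signal, measured by $\langle\log\det(\Phi-V)\rangle$, is $-\infty$. Minimizing this expression directly is difficult, because it is concave in $V$. We therefore replace $V$ by a complex symmetric block-diagonal matrix $Z$ with $Y=\operatorname{Im}Z\succ0$. Such matrices are called *admissible*. Define

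$$J(Z)=\big\langle\log|\det(\Phi-Z)|^2\big\rangle-\log\det Y,\qquad G(Z)=\mathcal D\big\langle(\Phi-Z)^{-1}\big\rangle. \tag{4}$$

The stationarity condition of $J$ is $G=\frac i2Y^{-1}$. Table I turns it into a fixed-point iteration.

**Table I. The zero-lag recovery algorithm**

| Step | Operation |
|---|---|
| Initialize | Choose a loading $\gamma\ge0$ and any admissible $Z_0$ with $Y_0\succeq\gamma I$ |
| Update | $Z_{k+1}=\operatorname{Re}Z_k+\tfrac12\,\overline{G(Z_k)^{-1}}+i\gamma I$ |
| Estimate | $\hat V=\operatorname{Re}Z_k$ |

Each step takes one matrix inversion per frequency. Since $\Phi(-\omega)=\Phi(\omega)^T$, the matrix $G$ is symmetric. Also,

$$\operatorname{Im}G=\mathcal D\langle(\Phi-Z)^{-1}Y(\Phi-Z)^{-*}\rangle\succ0.$$

Hence every iterate is admissible.

The update is *equivariant* in two ways. Subtracting a real symmetric block-diagonal matrix from $\Phi$ and $Z_0$ subtracts it from every iterate. Applying $M\mapsto AMA^T$, with $A$ real, invertible and block diagonal, to $\Phi$, $Z_0$ and the loading transforms every iterate in the same way. By the first property, the algorithm in effect uses only the nonzero lags.

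## 3. PROPERTIES OF THE FILL RATIO

### 3.1 Uniqueness of the Noise Covariance

**Theorem 1.** The following statements are equivalent.

(a) $\beta<1/2$.

(b) For every $L$ with range in $\mathcal B$, the matrix $V$ is the only minimizer of $\langle\operatorname{rank}(\Phi-V')\rangle$ over real symmetric block-diagonal $V'$.

*Proof.* Let $\Delta=V'-V\ne0$, and let $F$ be its range, which is graded. Put $r=\operatorname{rank}L$, $f=\dim F$ and $c=\dim(F\cap\operatorname{range}L)$. We can write $L-\Delta=MSM^*$, where $S$ is invertible of size $r+f$ and $M$ has rank $r+f-c$. Sylvester's inequality gives

$$\operatorname{rank}(L-\Delta)\ge r+f-2c. \tag{5}$$

If $\beta<1/2$, the average of the right side exceeds $\langle r\rangle$.

Conversely, let $F$ attain $\beta\ge1/2$. Take $L$ and $\Delta$ to be the orthogonal projectors onto $\mathcal B$ and $F$. The projector onto $F\cap\mathcal B$ cancels in $L-\Delta$. The rank is therefore at most $r+f-2c$, whose average is at most $\langle r\rangle$. ∎

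This rank argument extends that of Anderson and Rubin. Their setting has one frequency and one channel per group. They assume that, after any row is deleted, the loading matrix has two disjoint sets of rows of full rank. Deleting a row of $F$ then shows that $2\dim(F\cap\mathcal B)\le\dim F-1$. Their condition thus implies $\beta<1/2$, and Theorem 2 below applies under it.

### 3.2 Balanced Coordinates

Call the system *$(b,\kappa)$-balanced* if there is a real block-diagonal $A$, of condition number at most $\kappa$, such that the orthogonal projector $\Pi$ onto $A\mathcal B$ satisfies

$$\mathcal D\langle\Pi\rangle\preceq bI. \tag{6}$$

Taking the trace of (6) over $AF$ shows that $\beta\le b$. The next lemma gives the converse. Let $U(\omega)$ be an orthonormal basis of $\mathcal B(\omega)$. For real block-diagonal $P\succ0$, put

$$g_b(P)=\langle\log\det(U^*PU)\rangle-b\log\det P.$$

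**Lemma 2.** (a) For every $b>\beta$, the system is $(b,\kappa)$-balanced for some $\kappa$.

(b) A critical system is $(1/2,\kappa)$-balanced for some $\kappa$. Moreover, $g_{1/2}$ is bounded below, and the condition number of $P$ is bounded on each of its sublevel sets.

The proof is in Appendix A. The algorithm never needs to know $A$.

## 4. CONVERGENCE OF THE ALGORITHM

### 4.1 Fill Ratio Below One Half

**Theorem 2. (Noise-Rejection Theorem)** Let the system be $(b,\kappa)$-balanced with $b<1/2$. Let $L$ be any clean spectrum with range in $\mathcal B$, and put $\rho=\|Z_0-V\|^2\,\|Y_0^{-1}\|$.

(a) With the exact spectrum and $\gamma=0$,

$$\|Z_k-V\|\le\kappa^2\rho\,(2-2b)^{-k}.$$

(b) Suppose that $\gamma>0$, and that the algorithm uses a Hermitian estimate $\hat\Phi$ with $\hat\Phi(-\omega)=\hat\Phi(\omega)^T$ and $\sup_\omega\|\hat\Phi-\Phi\|\le\delta$. Then

$$\|Z_k-V\|\le\kappa^2\rho\,(3/2-b)^{-k}+C\,(\gamma+\delta^2/\gamma),$$

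where $C$ depends only on $b$ and $\kappa$.

*Proof.* Scale $A$ so that $\|A\|=1$. By equivariance, we may assume $V=0$ and $\mathcal D\langle\Pi\rangle\preceq bI$, where $\Pi$ projects onto $\mathcal B$. Then $\hat\Phi=L+E$ with $\|E\|\le\delta$, and $E=0$ in part (a). The loading becomes $i\Gamma$, with $\gamma\kappa^{-2}I\preceq\Gamma\preceq\gamma I$ and $Y_k\succeq\Gamma$. Returning to the original coordinates multiplies norms by at most $\kappa^2$.

As in the Julia–Wolff lemma of complex analysis, we use discs that touch the real axis at the target:

$$\mathbb D(t)=\{M:\ \|M-\tfrac{it}2I\|\le\tfrac t2\}.$$

Membership is equivalent to $M^*M\preceq t\operatorname{Im}M$, and also to $MM^*\preceq t\operatorname{Im}M$. It implies $\|M\|\le t$. The midpoint of a point of $\mathbb D(t)$ and a point of $\mathbb D(t')$ lies in $\mathbb D((t+t')/2)$. Since $Z_0Y_0^{-1}Z_0^*\preceq\rho I$, we have $Z_0\in\mathbb D(\rho)$.

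Let the current iterate $Z$ lie in $\mathbb D(t)$. Put

$$K=Z+G^{-1},\qquad M=K^*+2i\Gamma.$$

The next iterate is $(Z+M)/2$, so it remains to locate $M$.

Fix a group and a vector $u$ supported in it. We work with vector functions of $\omega$, with norm $\|f\|_2=\langle|f|^2\rangle^{1/2}$. Let $\mathcal P$ be the orthogonal projection onto the constant functions supported in that group. Define

$$a=(\hat\Phi-Z)^{-1}G^{-1}u,\qquad y=\hat\Phi a=Za+G^{-1}u.$$

The definition of $G$ gives

$$\mathcal Pa=u,\qquad\mathcal Py=Ku,\qquad y-Ku=Z(a-u).$$

Since $\hat\Phi$ is Hermitian, $\langle a^*y\rangle$ is real. Splitting it along $\mathcal P$ and taking imaginary parts yields

$$\xi:=-\operatorname{Im}(u^*Ku)=\langle(a-u)^*Y(a-u)\rangle.$$

From $Z^*Z\preceq tY$ we then obtain

$$\|y\|_2^2=|Ku|^2+\|Z(a-u)\|_2^2\le|Ku|^2+t\xi. \tag{7}$$

If $f(\omega)\in\mathcal B(\omega)$, then (6) gives

$$|\mathcal Pf|^2=\langle(\Pi\mathcal Pf)^*f\rangle\le\sqrt b\,|\mathcal Pf|\,\|f\|_2.$$

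Apply this to $f=La=y-Ea$ and use (7):

$$|Ku|\le\sqrt b\,\big(|Ku|^2+t\xi\big)^{1/2}+2\delta\|a\|_2. \tag{8}$$

In part (a), $M^*=K$, and (8) becomes

$$|M^*u|^2\le\frac{b\,t}{1-b}\,u^*(\operatorname{Im}M)u.$$

This holds in every group, and $M$ is block diagonal. Thus $M\in\mathbb D(bt/(1-b))$, and the next iterate lies in $\mathbb D(t/(2-2b))$. This proves (a).

For part (b), put $b'=b/2+1/4$, so that $b<b'<1/2$. We have $|M^*u|\le|Ku|+2\gamma|u|$ and $|u|\le\|a\|_2$. Square this bound and (8), using $(x+x')^2\le(1+\epsilon)x^2+(1+1/\epsilon)x'^2$ with a small $\epsilon$ depending on $b$. The result is

$$|M^*u|^2\le\frac{b'}{1-b'}\,t\xi+C(\delta^2+\gamma^2)\|a\|_2^2.$$

Now $u^*(\operatorname{Im}M)u=\xi+2u^*\Gamma u$. Since $Y\succeq\Gamma$,

$$\|a\|_2^2=|u|^2+\|a-u\|_2^2\le\frac{\kappa^2}{\gamma}\,u^*(\operatorname{Im}M)u.$$

Hence the next iterate lies in $\mathbb D(t')$ with $t'=t/(3/2-b)+C(\gamma+\delta^2/\gamma)$. Summing this recursion proves (b). ∎

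Neither bound involves the input, which may be white, band-limited or far weaker than the noise. With $\gamma=\delta$, the limiting error is $O(\delta)$. The algorithm therefore inherits the uniform accuracy of the spectral estimator that feeds it.

### 4.2 Critical Systems

Call $L$ *regular* if its range is $\mathcal B$ and the logarithm of the product of its nonzero eigenvalues is integrable. In (2), this is the usual condition $\langle\log\det\Sigma\rangle>-\infty$.

Call $L$ *exceptional* if $LXL=L$ for some constant real symmetric block-diagonal $X$. For (2) with two groups, this means

$$\Sigma^{-1}=X_1+W^*X_2W. \tag{9}$$

For a given system, these inputs form a finite-dimensional family.

We first record that the algorithm descends on $J$. The calculation is in Appendix B.

**Lemma 3.** With $\gamma=0$, put $\mu_k=I+2iY_k^{1/2}G(Z_k)Y_k^{1/2}$. Then $J(Z_{k+1})\le J(Z_k)-\frac12\|\mu_k\|_F^2$.

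**Theorem 3.** Let the system be critical, and let $L$ be regular and not exceptional. Then $V$ is the only minimizer of $\langle\operatorname{rank}(\Phi-V')\rangle$ over real symmetric block-diagonal $V'$. With the exact spectrum, $\gamma=0$ and any admissible $Z_0$,

$$\|Z_k-V\|=O(k^{-1/4}),$$

where the constant may depend on $L$ and $Z_0-V$.

*Proof.* Suppose that $V+\Delta$, with $\Delta\ne0$, does at least as well as $V$. By (5) and criticality, $\Delta$ is invertible and $\operatorname{rank}L+\operatorname{rank}(L-\Delta)=q$. The kernels of $L$ and $L-\Delta$ are then complementary. So $\Delta^{-1}L$ is idempotent, and $L\Delta^{-1}L=L$. This was excluded.

For convergence, take $V=0$ and the coordinates of Lemma 2(b). Factor $L=BB^*$ with $B$ of full column rank. For an iterate $Z$, write

$$T=-Z^{-1}=X+iP,\qquad P=Z^{-1}YZ^{-*},\qquad t=1/\lambda_{\min}(P).$$

Here $t$ is the least number with $Z\in\mathbb D(t)$. The proof of Theorem 2(a) remains valid at $b=1/2$, and shows that $t_k$ is nonincreasing.

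*Bounds on the criterion.* We have $\det(L-Z)=\det(-Z)\det(I+B^*TB)$ and $\det Y=|\det Z|^2\det P$. Also, $|\det(I+B^*TB)|\ge\det(B^*PB)$. Therefore

$$J(Z)\ge2g_{1/2}(P)+2\langle\log\det B^*B\rangle.$$

The last term is finite by regularity. Lemmas 2(b) and 3 now give

$$\|P_k\|\le C/t_k,\qquad\sum_k\|\mu_k\|_F^2<\infty. \tag{10}$$

*A lower bound on $\mu$.* The matrix inversion lemma gives $G=T-TST$, where

$$S=\mathcal D\langle B(I+B^*TB)^{-1}B^*\rangle.$$

Since $Y^{-1}=TP^{-1}T^*$ and $T^*=T-2iP$,

$$G-\tfrac i2Y^{-1}=-T\big(S+\tfrac i2P^{-1}\big)T.$$

The matrix $Y^{1/2}TP^{-1/2}$ is unitary. Consequently,

$$\|\mu\|_F=2\,\|P^{1/2}SP^{1/2}+\tfrac i2I\|_F.$$

Introduce the Hermitian matrix

$$H=(B^*PB)^{-1/2}(I+B^*XB)(B^*PB)^{-1/2}.$$

Then $\operatorname{tr}(PS)=\langle\operatorname{tr}(H+iI)^{-1}\rangle$. The average dimension of $H$ is $q/2$, so taking the imaginary part of the trace yields

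$$\|\mu\|_F\ge\frac2{\sqrt q}\,\big\langle\operatorname{tr}H^2(I+H^2)^{-1}\big\rangle.$$

By (10) and the boundedness of $L$, we have $\|H\|\ge c\,t_k\|I+B^*X_kB\|$. As $t_k\le t_0$, it follows that

$$\|\mu_k\|_F\ge c'\,t_k^2\,\inf_X\big\langle\min(1,\|I+B^*XB\|^2)\big\rangle.$$

The functions $B^*XB$ form a finite-dimensional space, which is closed under convergence in measure. It does not contain $-I$, because $L$ is not exceptional. The infimum is therefore positive.

By (10), $\sum t_k^4<\infty$. Monotonicity gives $t_k=O(k^{-1/4})$, and $\|Z_k\|\le t_k$. ∎

### 4.3 The Exceptional Inputs

Some exceptional inputs are inherently ambiguous, as is known in the scalar case [Stoica & Nehorai, 1987]. Let $c>\sup\|W\|$, and take

$$\Sigma=(I-W^*W/c^2)^{-1},\qquad\Delta=\operatorname{diag}(I_m,-c^2I_p).$$

Direct multiplication gives

$$L-\Delta=c^2\begin{bmatrix}W^*/c^2\\I\end{bmatrix}(I-WW^*/c^2)^{-1}\begin{bmatrix}W/c^2&I\end{bmatrix}\succeq0.$$

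If $p=m$ and $V+\Delta\succeq0$, this is a second valid explanation with the same rank. Some exclusion is therefore necessary in Theorem 3.

The family (9) also contains the white inputs, so it is useful that exceptional inputs satisfy a linear identity. If $LXL=L$, then

$$\Phi X\Phi-A\Phi-\Phi A^T+C=0,\qquad A=VX+\tfrac12I,\quad C=VXV+V.$$

The graph of $V$ is the eigenspace of $\begin{bmatrix}A^T&-X\\C&-A\end{bmatrix}$ for the eigenvalue $1/2$, and the only other eigenvalue is $-1/2$. Whenever the identity determines $(X,A,C)$ up to scale, it leaves at most two candidates for $V$.

## 5. HARDNESS ABOVE ONE HALF

Above one half, uniqueness can fail. We now show that assuming uniqueness does not make the problem tractable. In this section, the frequency average is uniform.

**Theorem 4.** Unless NP = RP, no randomized polynomial-time algorithm computes every entry of $V$ to within $1/3$ from an exact description of $\Phi$. This holds under the promise that $V$ is diagonal and is the only minimizer of $\langle\operatorname{rank}(\Phi-V')\rangle$ among all real symmetric $V'\preceq\Phi$. It holds for each of the following classes separately.

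(a) The spectrum is constant, with rational entries, on each of finitely many bands. The family $\mathcal B=\operatorname{range}L$ is $(1/2+\varepsilon,3)$-balanced, for any fixed $\varepsilon>0$.

(b) The system is an FIR filter with many inputs, one output and integer taps. Its inputs are uncorrelated MA(1) processes with spectra in $[1,6]$, and $\Phi$ is given by its correlation matrices. Here the conclusion also applies to computing the taps.

Both proofs start from exact cover by 3-sets (X3C). Given triples of a ground set, the task is to choose some that cover each element exactly once. Satisfiability reduces to X3C with the number of solutions preserved [Hunt et al., 1998]. Hence, unless NP = RP, no randomized polynomial-time algorithm finds a cover under the promise that exactly one exists [Valiant & Vazirani, 1986].

### 5.1 Proof of Theorem 4(a)

Let there be $n$ triples, and give each a block of two channels. Let $b(0),b(1),b(2)$ be the vectors $(1,0)$, $(5/4,3/4)$ and $(5/4,-3/4)$. Let $b'(\cdot)$ denote the same vectors with their entries exchanged. For each of them,

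$$bb^T-b'b'^T=\Delta_0:=\operatorname{diag}(1,-1).$$

For $\sigma\in\{0,1\}^n$, write $\Delta_\sigma=\bigoplus_i\sigma_i\Delta_0$.

*Bands that force a binary choice.* Choose pairwise non-proportional nonzero vectors $c_1,\dots,c_n\in\mathbb F_3^\ell$, with $\nu=3^\ell=O(n)$. For $j\in\mathbb F_3^\ell$, put

$$b_{ij}=b(c_i\cdot j),\qquad L_j=\bigoplus_ib_{ij}b_{ij}^T.$$

As $j$ varies, each block uses the three vectors equally often. Any two blocks use all nine pairs.

Each $L_j-\Delta_\sigma$ is positive semidefinite of rank $n$. We claim that every other real symmetric $\Delta$ gives $L_j-\Delta$ an average rank of at least $n+1/\nu$.

Suppose that the average rank is at most $n$, and let $F=\operatorname{range}\Delta$. Let $F^{(i)}\subset\mathbb R^2$ consist of the $i$th blocks of those vectors of $F$ whose earlier blocks vanish. Then $\dim F=\sum_i\dim F^{(i)}$, and

$$\dim(F\cap\operatorname{range}L_j)\le\sum_i\dim(F^{(i)}\cap\operatorname{span}b_{ij}).$$

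The $i$th term has average $0$, at most $1/3$, or $1$, according as $\dim F^{(i)}$ is $0$, $1$ or $2$. By (5), no $F^{(i)}$ is a line. Moreover, equality holds here and in (5) for every $j$.

Let $\mathcal I$ be the set of blocks with $F^{(i)}=\mathbb R^2$. Then $F$ is the graph of a linear map $(M_{i'i})$ from these blocks to the others. Equality forces $M_{i'i}b_{ij}\in\operatorname{span}b_{i'j}$ for all $j$. All nine pairs occur, so $M_{i'i}=0$.

Thus $\Delta$ is supported on the blocks of $\mathcal I$ and has an inverse $X$ there. As in Theorem 3, equality in (5) gives $L_jXL_j=L_j$ on these blocks. Equivalently, $b_{ij}^TX_{ii'}b_{i'j}$ is $1$ for $i=i'$ and $0$ otherwise. This forces $X_{ii}=\Delta_0$ and $X_{ii'}=0$, which proves the claim.

*Bands that test the cover.* For each element $e$, let $a_e\in\{0,1\}^{2n}$ mark the first channel of every triple containing $e$. Put

$$\Psi_e=2(I+a_ea_e^T)^{-1}.$$

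Suppose that $\sigma$ selects $k$ triples containing $e$. Outside the support of $a_e$, the matrix $\Psi_e-\Delta_\sigma$ is diagonal and positive. On that support, a Schur complement shows that it has as many zero and negative eigenvalues as $\frac12(I_k-\mathbf 1\mathbf 1^T)$. It is therefore singular exactly when $k=1$. In that case it is positive semidefinite of rank $2n-1$.

*Assembly.* Take a rational $\eta$ with $0<\eta\le\min(\varepsilon,1/(4n\nu))$. Let $\Phi-2I$ equal the matrices $L_j$ on equal symmetric bands of total measure $1-\eta$. Let it equal the matrices $\Psi_e$ on equal symmetric bands of total measure $\eta$.

Since $(1-\eta)/\nu>2n\eta$, every minimizer has the form $2I+\Delta_\sigma$. If there is exactly one exact cover $\sigma$, then $V=2I+\Delta_\sigma$ is the only minimizer, and $0\preceq V\preceq\Phi$. Its entries reveal the cover.

Finally, scale one channel of each block by $5/\sqrt3<3$: the second if $\sigma_i=0$, and the first if $\sigma_i=1$. The three lines of each block become equiangular, so their projectors average to $I/2$. Hence $\langle\Pi\rangle\preceq(1/2+\eta)I$. ∎

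### 5.2 Proof of Theorem 4(b)

Put $z=e^{i\omega}$, $s=z+z^{-1}$ and $\varphi=(s+3)(s+4)$. We use sets of integers whose differences are all distinct. Such sets can be built greedily, with polynomially bounded members.

*Encoding the cover in autocorrelations.* Let the elements be $1,\dots,3n$. Choose even numbers $0=\lambda_0<\lambda_1<\dots<\lambda_{3n}$ with distinct differences. Form a list $k_1,\dots,k_m$ containing

- the polynomial $1+\sum_{e\in S}z^{-\lambda_e}$ for each triple $S$;
- the polynomial $1+z^{-(\lambda_{e'}-\lambda_e)}$ for each pair of elements $e<e'$.

Let $\tau$ be the Laurent polynomial with coefficient $1$ at every nonzero difference of the $\lambda$'s, and with constant term $4n+2\big(\binom{3n}2-3n\big)$. Consider

$$\sum_i\sigma_i|k_i|^2=\tau,\qquad\sigma\in\{0,1\}^m. \tag{11}$$

The lags $\lambda_e$ say that the selected triples form an exact cover. The other nonzero lags determine the pair variables, and the constant terms then agree. So the solutions of (11) correspond bijectively to the exact covers.

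*The spectrum.* Choose delays $0=t_0<t_1<\dots<t_m$ with distinct differences, all multiples of $2(\lambda_{3n}+m+5)$. Let $h$ be the row vector with entries $h_i=z^{-t_i}k_i$. For input $x$ and output $d$, set

$$\Phi_{xx}=(s+5)I,\qquad\Phi_{dx}=\varphi h,\qquad\Phi_{dd}=1+\varphi\Big[(s+4)\sum_i|k_i|^2-\tau\Big].$$

If $\sigma$ solves (11), this is the measured spectrum of the model with

$$\Sigma=\operatorname{diag}(s+3+\sigma_i),\qquad W_i=(s+4-\sigma_i)h_i,\qquad V=\operatorname{diag}(2-\sigma_1,\dots,2-\sigma_m,1).$$

Both $V$ and the taps reveal $\sigma$, since the tap of $W_i$ at delay $t_i$ is $4-\sigma_i$.

*There are no other minimizers.* Write a general candidate as

$$V'=\begin{bmatrix}5I-C&v\\v^T&u\end{bmatrix}\preceq\Phi.$$

The input block $sI+C$ of $\Phi-V'$ is positive semidefinite, so $C\succeq2I$. This block is invertible almost everywhere. The average rank is therefore $m$ if the determinant of $\Phi-V'$ vanishes identically, and $m+1$ otherwise. Vanishing means

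$$(\varphi h-v^T)\operatorname{adj}(sI+C)(\varphi h-v^T)^*=\det(sI+C)\,(\Phi_{dd}-u).$$

This is an identity between Laurent polynomials. Their exponents lie in clusters of radius at most $\lambda_{3n}+m+3$ around the numbers $t_i-t_j$. Clusters with different centers are disjoint, and the right side lies in the cluster at zero.

The clusters with $i\ne j$ and $i,j\ge1$ force the adjugate to be diagonal. Hence $C=\operatorname{diag}(c_i)$. The clusters at $\pm t_i$ then force $v=0$.

Write $|k_i|^2=p_i(s)$, a polynomial in $s$. What remains is

$$\varphi(s)^2\sum_i\frac{p_i(s)}{s+c_i}=\Phi_{dd}-u.$$

The right side has no pole at $s=-c_i$. At such a point $z$ is real, because $c_i\ge2$. Every $p_j=k_j(z)k_j(1/z)$ is positive there, since $k_j$ has nonnegative coefficients and even exponents. The residue can therefore vanish only if $\varphi(-c_i)=0$.

Thus $c_i=3+\sigma_i$ with $\sigma_i\in\{0,1\}$. The identity becomes

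$$\varphi\Big(\tau-\sum_i\sigma_i|k_i|^2\Big)=1-u.$$

As $\varphi$ is not constant, both sides vanish. So $u=1$ and $\sigma$ solves (11). A unique cover gives a unique minimizer. ∎

## 6. SUMMARY AND DISCUSSION

Error whitening rests on the fact that nonzero lags are free of white noise. We have used those lags to reconstruct the clean zero-lag matrix, without choosing a lag or a model order.

For $(b,\kappa)$-balanced systems described on finitely many bands, the outcome is a computational threshold. When $b<1/2$, the algorithm reaches accuracy $\epsilon$ in $O\big(\log(\kappa^2\rho/\epsilon)/(1-2b)\big)$ iterations, for every input. When $b>1/2$ and $\kappa\ge3$, no polynomial-time method solves all instances with a unique answer, unless NP = RP. Critical systems lie on the boundary. They include single-input, single-output ARMA filters with uncorrelated input and output noise, and the algorithm converges for their regular, non-exceptional inputs.

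Theorem 4(b) also marks a limit of error whitening. That method treats tapped delay lines with one input, and memoryless combiners with many inputs. Unless NP = RP, no efficient extension covers every identifiable filter that has both memory and many inputs. This is a worst-case statement, and sufficiently rich inputs still allow instrumental-variable solutions.

Three matters remain open. We have no finite-sample bound in the critical case. We have not treated systems with $\beta=1/2$ that are not critical. Finally, the noise must be white on the frequencies used.

## APPENDIX A

This appendix proves Lemma 2. Let $S\ne0$ be real, symmetric and block diagonal, with eigenvalues $s_1\ge\dots\ge s_q$, and put $s_{q+1}=0$. Choose each eigenvector within a group, and let $F_j$ be the span of the first $j$ of them. In this basis, the Cauchy–Binet formula gives

$$\det(U^*e^{-tS}U)=\sum_I|\det U_I|^2\exp\Big(-t\sum_{i\in I}s_i\Big).$$

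Hence $g_b(e^{-tS})$ is convex in $t$.

Select independent rows of $U$ greedily, starting from the last. This gives a nonzero minor with $|I\cap\{1,\dots,j\}|=\dim(F_j\cap\mathcal B)$ for every $j$. By dominated convergence,

$$\lim_{t\to\infty}\frac{g_b(e^{-tS})}t\ge\sum_{j=1}^q(s_j-s_{j+1})\big(bj-\langle\dim(F_j\cap\mathcal B)\rangle\big). \tag{A.1}$$

A continuous function of $S$ that is convex and tends to infinity along every ray has compact sublevel sets. Otherwise, a limit of directions in an unbounded sublevel set would give a ray on which the function is bounded above.

For (a), consider $g_b(P)+\operatorname{tr}P$. If $s_q<0$, the trace grows exponentially along the ray. If $s_q\ge0$, the right side of (A.1) is positive. A minimizer $P$ therefore exists. Differentiating along $P^{1/2}(I+\epsilon S)P^{1/2}$ gives

$$\mathcal D\langle\Pi\rangle=bI-P\preceq bI,$$

where $\Pi$ projects onto $P^{1/2}\mathcal B$. Here $\langle\Pi\rangle$ is real by the symmetry in $\omega$.

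For (b), $g_{1/2}$ is invariant under scaling of $P$, so we restrict to $\operatorname{tr}S=0$. The term $j=q$ of (A.1) vanishes, and criticality makes the remaining sum positive. The sublevel sets are thus compact up to scale. At a minimizer, the same differentiation gives $\mathcal D\langle\Pi\rangle=I/2$. ∎

## APPENDIX B

This appendix proves Lemma 3. By equivariance, take $Z_k=iI$. The matrix $O=I+2i(\Phi-iI)^{-1}$ is unitary, and $\mu=\mathcal D\langle O\rangle$ is symmetric. Put

$$Q=I-\operatorname{Re}\mu=2\operatorname{Im}G\succ0,\qquad N=I-\tfrac12\mu^*(I+O).$$

The update gives $Z_{k+1}=i(I-\mu^*)^{-1}$. Therefore

$$(\Phi-Z_{k+1})(\Phi-iI)^{-1}=(I-\mu^*)^{-1}N,\qquad Y_{k+1}=(I-\mu^*)^{-1}Q(I-\mu)^{-1}.$$

It follows that

$$J(Z_{k+1})-J(Z_k)=\langle\log\det NN^*\rangle-\log\det Q.$$

Expanding, and using $OO^*=I$, we find $\mathcal D\langle NN^*\rangle=Q-\frac12\mu^*Q\mu$. Concavity of $\log\det$ and Fischer's inequality then give

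$$J(Z_{k+1})-J(Z_k)\le\log\det\big(Q-\tfrac12\mu^*Q\mu\big)-\log\det Q\le-\tfrac12\operatorname{tr}(Q^{-1}\mu^*Q\mu).$$

In a real eigenbasis of $Q$, with eigenvalues $\theta_i$, the last trace is $\sum_{i,j}|\mu_{ij}|^2\theta_i/\theta_j$. Since $\mu_{ij}=\mu_{ji}$ and $\theta_i/\theta_j+\theta_j/\theta_i\ge2$, it is at least $\|\mu\|_F^2$. ∎
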